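\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{Ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{Ex}{Example}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Ran}{Ran}

\begin{document}

\title[Total controllability created by bounded delay terms]{Total controllability created by bounded delay terms in evolution equations with non-instantaneous impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Total controllability, non-instantaneous impulses, functional evolution equations, controllability Gramian, geometric control condition}
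\subjclass[2020]{93B05, 34K30, 34K45, 93C25, 35L71}

\begin{abstract}
Results on the total controllability of semilinear equations with non-instantaneous impulses usually assume that the Gramians of the linear part are invertible. We ask whether the bounded Lipschitz delay term can replace this assumption. Consider a $C_0$-semigroup on an infinite-dimensional separable Hilbert space, a bounded control operator and an ordinary initial condition. We prove that some such term makes the system totally controllable if and only if the Gramians are injective and noncompact and the semigroup is surjective. The term, which may depend on time, can have arbitrarily small supremum norm. We obtain a corresponding criterion for an integro-differential equation whose kernel does not vanish identically near zero. Finally, we consider the Klein--Gordon equation on a closed connected manifold, controlled from any nonempty open set on intervals longer than the unique continuation time. A time-independent, spatially nonlocal delay term with arbitrarily small bound and Lipschitz constant makes it totally controllable, without the geometric control condition.
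\end{abstract}

\maketitle

\section{Introduction}

An evolution may be interrupted by an external action which lasts for some time, such as the absorption of a drug. Hern\'andez and O'Regan \cite{HO} modelled such actions by non-instantaneous impulses. These models are often combined with delays, and with the nonlocal initial conditions of Byszewski \cite{By}. Since the impulses divide the time axis into several working intervals, one can ask for a control which reaches a prescribed state at the end of each of them. This property is called total controllability. Chalishajar and Kumar \cite{CK} studied it for second order equations. Kumar, Singh, Arora and Dabas \cite{KSAD} studied it for the system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
x'(t)&=Ax(t)+Bu(t)+\eta(t,x_t), && t\in(\lambda_j,\theta_{j+1}],\ j=0,\dots,n,\\
x(t)&=\nu_j(t,x(\theta_j)), && t\in(\theta_j,\lambda_j],\ j=1,\dots,n,\\
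x(t)&=\phi(t), && t\in[-\beta,0),\\
x(0)&=\phi(0)+\nu(x).
\end{aligned}
\right.
\end{equation}
Here $0=\lambda_0<\theta_1<\lambda_1<\dots<\lambda_n<\theta_{n+1}=b$, the operator $A$ generates a $C_0$-semigroup $T$ on a Hilbert space $\X$, and $B$ is a bounded operator from a Hilbert space $\U$ into $\X$. The history is $x_t(s)=x(t+s)$, $-\beta\le s\le0$. The term $\eta$ is bounded, and it is Lipschitz for the $L^1$ norm of the history. The main theorem of \cite{KSAD} gives total controllability when the Lipschitz constants are small and the linear Gramian of every working interval is invertible.

Much of the abstract theory likewise transfers a property of the linear part to the perturbed system. Seidman \cite{Se} and Naito and Seidman \cite{NS} gave conditions under which a nonlinearity leaves the reachable set, or its closure, unchanged. Zawiski \cite{Za} treated non-Lipschitz terms, and Duprez and Olive \cite{DO} treated compact linear perturbations of exactly controllable systems. On the negative side, Triggiani \cite{Tr} and Ball, Marsden and Slemrod \cite{BMS} showed that compactness prevents exact controllability. Louis and Wexler \cite{LW} showed that linear exact controllability with a bounded control operator forces the semigroup to be right invertible. For particular equations, a nonlinearity is known to supply directions which the linearization misses; see \cite{Co,CC}.

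Invertibility of the Gramians is a strong hypothesis. It fails for waves when a ray avoids the closure of the control region \cite{Ra,BLR}. It also fails for the transport equation used as the example in \cite{KSAD} (see Example \ref{ex1}). This suggests the following question, which we have not found in the literature.
\begin{quote}
\emph{For which linear parts $(A,B)$ is there a bounded Lipschitz delay term $\eta$ that makes \eqref{sys} totally controllable?}
\end{quote}

We answer it for infinite-dimensional separable $\X$ and $\nu=0$. Such a term exists exactly when the Gramians are injective and noncompact and the semigroup is surjective. The term we construct depends on time and on the partition. It has arbitrarily small supremum norm, and it works for all histories, all impulses, and all nonlocal terms which involve only the states $x(\theta_j)$. The control first comes close to the target. It also encodes the remaining error in the trajectory, and the delay term reads this error and removes it.

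Section \ref{pre} contains the definitions and three lemmas. In Section \ref{main} we prove the criterion. When the first working interval is a shortest one, we also decide whether the Lipschitz constant can be made arbitrarily small. Section \ref{mem} answers the same question for the integro-differential equation of \cite{KSAD}, for kernels whose support contains zero. In Section \ref{app} we give examples, and we construct a small time-independent delay term which removes the geometric control condition for the Klein--Gordon equation.

\section{Preliminaries}\label{pre}

Throughout, $\X$ and $\U$ are real Hilbert spaces, and $\X$ is separable and infinite-dimensional. Let $J_1=\bigcup_{j=0}^n[\lambda_j,\theta_{j+1}]$ and
\[
\ell_j=\theta_{j+1}-\lambda_j,\qquad \ell=\min_j\ell_j,\qquad K=\sup_{0\le t\le b}\|T(t)\|.
\]
The phase space $D$ consists of the piecewise continuous functions $[-\beta,0]\to\X$, with $\|\phi\|_D=\frac1\beta\int_{-\beta}^0\|\phi(s)\|\,ds$. For a square integrable control $u$ we write
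\[
y^u(t)=\Phi_tu=\int_0^tT(t-s)Bu(s)\,ds,\qquad
\Gamma_t=\Phi_t\Phi_t^*=\int_0^tT(s)BB^*T(s)^*\,ds .
\]
The Gramian of the $j$th working interval is $\Gamma_{\ell_j}$. The operator $\Gamma_t$ is invertible, injective or compact exactly when $\Phi_t$ is onto, has dense range or is compact, respectively. Since $\Gamma_t$ increases with $t$, the Gramian hypothesis of \cite{KSAD} says that $\Gamma_\ell$ is invertible.

\begin{Ass}
The data of \eqref{sys} satisfy the following conditions.
\begin{enumerate}
\item[(H1)] The map $\eta:J_1\times D\to\X$ is continuous, and there are $N,K_1>0$ with
\[
\|\eta(t,\varphi)\|\le N,\qquad \|\eta(t,\varphi)-\eta(t,\tilde\varphi)\|\le K_1\|\varphi-\tilde\varphi\|_D .
\]
\item[(H2)] The history $\phi$ belongs to $D$, and the impulses $\nu_j:[\theta_j,\lambda_j]\times\X\to\X$ are continuous.
\end{enumerate}
\end{Ass}

Condition (H1) describes the class of nonlinearities used in \cite{KSAD}. Our criterion consists of three properties of the linear part:
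\begin{enumerate}
\item[(C1)] $\Gamma_\ell$ is injective;
\item[(C2)] $\Gamma_\ell$ is not compact;
\item[(C3)] $T(\ell)$ is surjective.
\end{enumerate}
The identities $T(s+t)=T(s)T(t)$ and $\Phi_{s+t}u=T(t)\Phi_su+\Phi_t(u(s+\cdot))$ show that each of (C2) and (C3) holds for all positive times as soon as it holds for one.

\begin{definition}
A mild solution of \eqref{sys} is a piecewise continuous function which satisfies the last three lines of \eqref{sys} and
\[
x(t)=T(t-\lambda_j)x(\lambda_j)+\int_{\lambda_j}^tT(t-s)[Bu(s)+\eta(s,x_s)]\,ds,\qquad t\in[\lambda_j,\theta_{j+1}].
\]
The system is \emph{totally controllable} if for all $\zeta_0,\dots,\zeta_n\in\X$ there are $u\in L^2(0,b;\U)$ and a mild solution with $x(\theta_{j+1})=\zeta_j$ for every $j$.
\end{definition}

\begin{rem}\label{nodal}
For $\nu=0$, Picard iteration gives a unique mild solution for each control. We call $\nu$ \emph{nodal} if $\nu(x)$ is a function of $x(\theta_1),\dots,x(\theta_{n+1})$ alone. This includes $\nu=0$ and the multipoint conditions $\nu(x)=\sum_j\alpha_jx(\theta_j)$. For nodal $\nu$ the targets determine $x(0)$. Hence total controllability follows if, on each working interval, every target can be reached after an arbitrary past. We make no uniqueness claim when $\nu\neq0$.
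\end{rem}

Let $\rho(t)$ be the least constant such that
\begin{equation}\label{rho}
\limsup_{k\to\infty}\int_0^t\|y^{u_k}(s)\|\,ds\le\rho(t)\limsup_{k\to\infty}\|\Phi_tu_k\|
\quad\text{whenever } u_k\rightharpoonup0\text{ in }L^2(0,t;\U),
\end{equation}
and let $\rho(t)=\infty$ if there is no such constant. If the Gramians are compact, then $\rho(t)=0$ by dominated convergence. The first lemma extends the category argument of \cite{Tr,BMS} beyond the compact case.

\begin{lemma}\label{obs}
Let $\nu=0$ and $\tau=\theta_1$. Suppose that $\Gamma_\tau$ is not invertible and that $\rho(\tau)KK_1e^{KK_1\tau}\le1$. Then the map $E:u\mapsto x(\tau)$ is not onto $\X$.
\end{lemma}

\begin{proof}
Let $d$ be the difference of the solutions for two controls $u$ and $v$. It vanishes on $[-\beta,0]$, so Fubini's theorem gives $\int_0^t\|d_s\|_D\,ds\le\int_0^t\|d(s)\|\,ds$. Hence
\begin{equation}\label{diff}
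\|d(t)-y^{u-v}(t)\|\le KK_1\int_0^t\|d(s)\|\,ds,\qquad 0\le t\le\tau .
\end{equation}
Gronwall's inequality, applied to $\int_0^t\|d(s)\|\,ds$, yields
\begin{equation}\label{diff2}
\|E(u)-E(v)-\Phi_\tau(u-v)\|\le KK_1e^{KK_1\tau}\int_0^\tau\|y^{u-v}(s)\|\,ds .
\end{equation}

Suppose that $E$ is onto. Since $E-\Phi_\tau$ has bounded range, every point of $\X$ lies within a fixed distance of the subspace $\Ran\Phi_\tau$, which is therefore dense. Thus $\Phi_\tau^*$ is injective but not bounded below. It is then not bounded below on any closed subspace of finite codimension, so there is an orthonormal sequence $(e_k)$ with $\Phi_\tau^*e_k\to0$.

By Baire's theorem, the closure of the image under $E$ of some bounded set contains a closed ball, say of centre $\xi$ and radius $r>0$. Choose a bounded sequence $(u_k)$ with $E(u_k)-\xi-re_k\to0$, and pass to a weakly convergent subsequence. Put
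\[
v_k=u_{2k}-u_{2k+1},\qquad f_k=r(e_{2k}-e_{2k+1}),\qquad a=\limsup_k\|\Phi_\tau v_k\| .
\]
Then $v_k\rightharpoonup0$ and $\langle f_k,\Phi_\tau v_k\rangle\to0$. By \eqref{diff2} and \eqref{rho},
\[
\sqrt{2r^2+a^2}=\limsup_k\|f_k-\Phi_\tau v_k\|\le\rho(\tau)KK_1e^{KK_1\tau}a\le a,
\]
which is a contradiction.
\end{proof}

\begin{definition}
A \emph{reading pair} on an interval $I\subset[0,\ell]$ consists of bounded linear operators $\Lambda:L^1(I;\X)\to\X$ and $R:\X\to L^2(0,\ell;\U)$ such that $\Lambda y^{Rz}=z$ for all $z\in\X$. Here and below, functions are restricted to $I$ before $\Lambda$ is applied.
\end{definition}

\begin{lemma}\label{read}
Under {\rm(C2)}, every interval $I=[s_0,s_1]\subset[0,\ell]$ of positive length carries a reading pair such that $\Lambda y^u=0$ whenever $u$ vanishes on $I$.
\end{lemma}

\begin{proof}
Let $g(s)=(s-s_0)(s_1-s)$ and $\Lambda_0y=-\int_Ig'(s)T(s_1-s)y(s)\,ds$. Since $T(s_1-s)y^u(s)=\int_0^sT(s_1-r)Bu(r)\,dr$, integration by parts gives
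\[
Mu:=\Lambda_0y^u=\int_Ig(s)T(s_1-s)Bu(s)\,ds .
\]
The operator $u\mapsto\int_IT(s_1-s)Bu(s)\,ds$ is not compact, by (C2). It is the norm limit of $u\mapsto M(g^{-1}\mathbf 1_{[s_0+\varepsilon,s_1-\varepsilon]}u)$ as $\varepsilon\to0$. Hence $M$ is not compact, and so it is bounded below on a closed, separable, infinite-dimensional subspace. Let $R$ be an isometry of $\X$ onto that subspace, let $M_1$ be a bounded left inverse of $MR$, and put $\Lambda=M_1\Lambda_0$.
\end{proof}

Next we define a bounded map which is a translation near every point of a net. Let $\chi(r)=\min\{1,\max\{0,2-r\}\}$. The map $v\mapsto\chi(\|v\|)v$ is bounded by $1$ and is $3$-Lipschitz. Let $\mathcal N\subset\X$ be a maximal set which contains $0$ and has mutual distances at least $4$. For $\delta>0$ put
\[
\sigma_\delta(m)=\sum_{c\in\delta\mathcal N}\chi\big(\|m-c\|/\delta\big)\,(m-c).
\]
At each point at most one term is nonzero. Hence $\|\sigma_\delta\|\le\delta$, the map $\sigma_\delta$ is $6$-Lipschitz, and
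\begin{equation}\label{net}
\sigma_\delta(c+z)=z\qquad\text{for }c\in\delta\mathcal N,\ \|z\|\le\delta .
\end{equation}

\begin{lemma}\label{steer}
Assume {\rm(C1)}. Let $(\Lambda,R)$ be a reading pair, and let $L>0$ satisfy $L\ge6\|\Phi_\ell R\|$. Then for all $\delta>0$ and $m_0\in\X$ the map
\[
u\longmapsto\Phi_\ell u+L\sigma_\delta(m_0+\Lambda y^u)
\]
sends $L^2(0,\ell;\U)$ onto $\X$.
\end{lemma}

\begin{proof}
Given $\xi\in\X$, choose $u_0$ with $\|\xi-\Phi_\ell u_0\|\le L\delta/6$. Let $m=m_0+\Lambda y^{u_0}$. By maximality of $\mathcal N$, there is $c\in\delta\mathcal N$ with $\|c-m\|\le4\delta$. Define $z$ by
\[
(L+\Phi_\ell R)z=\xi-\Phi_\ell u_0-\Phi_\ell R(c-m).
\]
The right side has norm at most $5L\delta/6$, and $\|(L+\Phi_\ell R)^{-1}\|\le6/(5L)$. So $\|z\|\le\delta$. For $u=u_0+R(c-m+z)$ we have $m_0+\Lambda y^u=c+z$. By \eqref{net}, the image of $u$ is $\Phi_\ell u+Lz=\xi$.
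\end{proof}

\section{Total Controllability}\label{main}

We first determine the linear parts for which a suitable delay term exists. We then study how large its Lipschitz constant has to be.

\begin{theorem}\label{T1}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] For some data satisfying {\rm(H1)--(H2)}, the system \eqref{sys} with $\nu=0$ is totally controllable.
\item[(b)] Conditions {\rm(C1)}, {\rm(C2)} and {\rm(C3)} hold.
\item[(c)] There is $K_1>0$ with the following property. For every $N>0$ there is a map $\eta$, satisfying {\rm(H1)} with these constants and $\eta(\cdot,0)=0$, such that \eqref{sys} is totally controllable for all data in {\rm(H2)} and every nodal $\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (c) implies (a). We prove the other implications in three steps.

\textbf{Step 1:} \emph{(a) implies (C1) and (C2).} Fix $j$ and all targets other than $\zeta_j$. Then $x(\lambda_j)$ is fixed, and
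\[
\|\zeta_j-\Phi_{\ell_j}(u(\lambda_j+\cdot))\|\le K\|x(\lambda_j)\|+KNb .
\]
Since $\zeta_j$ is arbitrary, $\Ran\Phi_{\ell_j}$ is dense. This gives (C1). If (C2) failed, then $\rho(\theta_1)=0$, and $\Gamma_{\theta_1}$ would not be invertible because $\dim\X=\infty$. Lemma \ref{obs} would then contradict (a).

\textbf{Step 2:} \emph{(a) implies (C3).} This is a nonlinear version of the result of \cite{LW}. Suppose that (C3) fails. Then no $T(t)^*$ with $t>0$ is bounded below, so there are unit vectors $\psi_k$ with $\|T(1/k)^*\psi_k\|\le k^{-1/2}$. Let $x$ be a solution with $x(\theta_1)=\zeta_0$, and put $f(t)=Bu(t)+\eta(t,x_t)$. For $1/k<\theta_1$,
\[
\zeta_0=T(1/k)x(\theta_1-1/k)+\int_{\theta_1-1/k}^{\theta_1}T(\theta_1-s)f(s)\,ds .
\]
Therefore
\[
\sqrt k\,|\langle\zeta_0,\psi_k\rangle|\le\sup_{0\le t\le\theta_1}\|x(t)\|+K\|f\|_{L^2(0,\theta_1;\X)} .
\]
Since $\zeta_0$ is arbitrary, the sequence $(\sqrt k\,\psi_k)$ is weakly bounded. This contradicts the uniform boundedness principle.

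\textbf{Step 3:} \emph{(b) implies (c).} Fix an integer $p\ge3$ with $h:=\ell/p\le\beta/2$, and let $I_i=[(i-1)h,ih]$. Take a reading pair $(\Lambda,R)$ on some $I_i$ with $i\le p-1$; one exists by Lemma \ref{read}. Take $L$ as in Lemma \ref{steer}.

Let $g\ge0$ be a nonzero continuous function supported in $I_{i+1}$. By (C3), $T(\ell)^*$ is bounded below, and $\|T(s)^*\psi\|\ge K^{-1}\|T(\ell)^*\psi\|$ for $0\le s\le\ell$. Hence
\[
Z=\int_0^\ell g(t)T(\ell-t)T(\ell-t)^*\,dt
\]
is invertible. The strongly continuous family $W(t)=g(t)T(\ell-t)^*Z^{-1}$ satisfies $\int_0^\ell T(\ell-t)W(t)z\,dt=z$ for all $z\in\X$.

Put $t_j=\theta_{j+1}-\ell\ge\lambda_j$. For $j=0,\dots,n$ and $t\in I_{i+1}$ define
\begin{equation}\label{eta}
\eta(t_j+t,\varphi)=L\,W(t)\,\sigma_\delta\big(\Lambda[\varphi(\cdot-t)]\big),
\end{equation}
and let $\eta=0$ at all other times. This makes sense because $I_i-t\subset[-2h,0]$. Translation is continuous in $L^1$, so $\eta$ is continuous. It vanishes at $\varphi=0$, and it satisfies (H1) with
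\begin{equation}\label{const}
N=L\delta\sup_t\|W(t)\|,\qquad K_1=6L\beta\sup_t\|W(t)\| .
\end{equation}
The choice of $\delta$ makes $N$ any positive number and does not affect $K_1$.

Now let the past up to time $\lambda_j$ be arbitrary. Use the zero control on $[\lambda_j,t_j]$ and the control $u(\cdot-t_j)$ on $[t_j,\theta_{j+1}]$. For $s\in I_i$ the term $\eta$ has not yet acted on this working interval, so $x(t_j+s)=T(s)x(t_j)+y^u(s)$. Along the solution, the argument of $\sigma_\delta$ in \eqref{eta} is therefore the constant vector $m_0+\Lambda y^u$, where $m_0=\Lambda[T(\cdot)x(t_j)]$. It follows that
\[
x(\theta_{j+1})=T(\ell)x(t_j)+\Phi_\ell u+L\sigma_\delta(m_0+\Lambda y^u).
\]
By Lemma \ref{steer}, every target is reached. Remark \ref{nodal} completes the proof.
\end{proof}

\begin{rem}\label{any}
Step 2 uses only that the forcing term is square integrable. So (C3) is necessary for every nonlocal term $\nu$, and also for the integro-differential system of Section \ref{mem}.
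\end{rem}

Unlike the bound $N$, the Lipschitz constant cannot always be made small.

\begin{theorem}\label{T2}
Assume {\rm(C1)--(C3)}, and suppose that $\Gamma_\ell$ is not invertible.
\begin{enumerate}
\item[(i)] If $\rho(\ell)=\infty$, then the property in Theorem \ref{T1}{\rm(c)} holds for every $K_1>0$.
\item[(ii)] If $\rho(\ell)<\infty$ and $\ell_0=\ell$, then \eqref{sys} with $\nu=0$ is not totally controllable for any $\eta$ satisfying {\rm(H1)} with $\rho(\ell)KK_1e^{KK_1\ell}\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) is Lemma \ref{obs}. For (i) we keep the intervals $I_1,\dots,I_p$ of the previous proof, and we fix a family $W$ for each $i\le p-1$. By \eqref{const}, it suffices to find, for each $a>0$, a reading pair on one of $I_1,\dots,I_{p-1}$ with $\|\Lambda\|\le1$ and $\|\Phi_\ell R\|\le4a$. (In \eqref{const} we use the normalization $\|\Lambda\|\le1$, which any reading pair satisfies after $\Lambda$ and $R$ are multiplied by reciprocal constants.)

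\textbf{Step 1:} We show that there are $i\le p-1$ and a sequence $u_k\rightharpoonup0$ such that
\begin{equation}\label{seq}
\int_{I_i}\|y^{u_k}(s)\|\,ds=1,\qquad\|\Phi_\ell u_k\|\le a .
\end{equation}
Suppose not. By passing to subsequences and normalizing, we see that every weakly null sequence satisfies
\begin{equation}\label{early}
\limsup_k\int_{I_i}\|y^{u_k}(s)\|\,ds\le a^{-1}\limsup_k\|\Phi_\ell u_k\|,\qquad i\le p-1 .
\end{equation}
Let $u_k\rightharpoonup0$ and $\alpha=\limsup_k\|\Phi_\ell u_k\|$. By \eqref{early} there are $s_k\in I_{p-1}$ with $\limsup_k\|y^{u_k}(s_k)\|\le\alpha/(ah)$. Let $v_k$ be the control $\mathbf 1_{[s_k,\ell]}u_k$, shifted to the left by $\ell-2h$ and extended by zero. It is weakly null, because the truncations of a fixed test function form a compact subset of $L^2$. For $t\in I_2$ and $t'=t+\ell-2h\in I_p$ we have
\[
y^{v_k}(t)=y^{u_k}(t')-T(t'-s_k)y^{u_k}(s_k),\qquad \Phi_\ell v_k=T(\ell-2h)y^{v_k}(2h).
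\]
Thus $\limsup_k\|\Phi_\ell v_k\|\le C\alpha$. Applying \eqref{early} to $(v_k)$ with $i=2$, we get $\limsup_k\int_{I_p}\|y^{u_k}\|\le C'\alpha$. The constants $C$ and $C'$ do not depend on the sequence. Together with \eqref{early}, this gives $\rho(\ell)<\infty$, a contradiction.

\textbf{Step 2:} We construct the reading pair by a standard gliding hump argument. Let $(e_k)_{k\ge1}$ be an orthonormal basis of $\X$, and let $P_m$ project onto the span of its first $m$ vectors. By dominated convergence, $\int_{I_i}\|P_my^{u_k}\|\to0$ as $k\to\infty$, and $\int_{I_i}\|(1-P_m)y^{u_k}\|\to0$ as $m\to\infty$. After passing to a subsequence in \eqref{seq}, we obtain mutually orthogonal projections $Q_k=P_{m_k}-P_{m_{k-1}}$ with
\[
\int_{I_i}\|(1-Q_k)y^{u_k}(s)\|\,ds\le2^{-k-2}.
\]
By weak convergence we may also require
\[
|\langle u_k,u_l\rangle|\le2^{-k-l},\qquad|\langle\Phi_\ell u_k,\Phi_\ell u_l\rangle|\le a^22^{-k-l}\qquad(k\ne l).
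\]
Then $R_0e_k=u_k$ defines a bounded operator with $\|\Phi_\ell R_0\|\le2a$.

Let $g_k(s)$ be the unit vector in the direction of $Q_ky^{u_k}(s)$, or zero if that vector vanishes. Define
\[
\Lambda y=\int_{I_i}\sum_k\langle y(s),g_k(s)\rangle e_k\,ds .
\]
Bessel's inequality gives $\|\Lambda\|\le1$. Since $\Lambda(Q_ky^{u_k})=\big(\int_{I_i}\|Q_ky^{u_k}\|\big)e_k$, we have $\|\Lambda y^{u_k}-e_k\|\le2^{-k-1}$. So the operator $Sz=\Lambda y^{R_0z}$ satisfies $\|S-1\|\le1/2$, and $R=R_0S^{-1}$ has the required properties.
\end{proof}

\section{Total Controllability of the Integro-Differential Equation}\label{mem}

The second system treated in \cite{KSAD}, again under the Gramian hypothesis, is
\begin{equation}\label{ide}
\left\{
\begin{aligned}
x'(t)&=Ax(t)+Bu(t)+\int_0^t\kappa(t-s)q(s,x_s)\,ds, && t\in(\lambda_j,\theta_{j+1}],\ j=0,\dots,n,\\
x(t)&=\nu_j(t,x(\theta_j)), && t\in(\theta_j,\lambda_j],\ j=1,\dots,n,\\
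x(t)&=\phi(t), && t\in[-\beta,0].
\end{aligned}
\right.
\end{equation}
Mild solutions and total controllability are defined as before.

\begin{Ass}
The memory term satisfies the following conditions.
\begin{enumerate}
\item[(A1)] The scalar kernel $\kappa$ belongs to $L^1(0,b)$, and there is no $\varepsilon>0$ for which $\kappa=0$ almost everywhere on $(0,\varepsilon)$.
\item[(A2)] The map $q$ satisfies (H1), and it is extended by zero for $t\notin J_1$.
\end{enumerate}
\end{Ass}

The convolution smooths the forcing term in time. As a result, (C3) has to be replaced by
\begin{enumerate}
\item[(C4)] $\Ran\Phi_\ell+D(A)=\X$.
\end{enumerate}
Fix a resolvent $G=(\alpha-A)^{-1}$ with $\alpha$ real. Then (C4) says that $\Gamma_\ell+GG^*$ is invertible. This condition does not involve the kernel.

\begin{theorem}\label{T3}
Let $\kappa$ satisfy {\rm(A1)}. The system \eqref{ide} is totally controllable for some data satisfying {\rm(A2)} and {\rm(H2)} if and only if {\rm(C1)}, {\rm(C2)} and {\rm(C4)} hold. In that case one map $q$, of arbitrarily small supremum norm, works for all data in {\rm(H2)}.
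\end{theorem}

\begin{proof}
\textbf{Step 1:} \emph{Necessity.} The memory term is bounded, and \eqref{diff} holds with $K_1\|\kappa\|_{L^1}$ in place of $K_1$. So Lemma \ref{obs} holds with this constant, and (C1) and (C2) follow as in Theorem \ref{T1}.

Suppose that (C4) fails. Then there are unit vectors $\psi_k$ with $\Phi_\ell^*\psi_k\to0$ and $G^*\psi_k\to0$. Choose $j$ with $\ell_j=\ell$. For $f\in L^\infty(0,b;\X)$ put
\[
\Psi f=\int_{\lambda_j}^{\theta_{j+1}}T(\theta_{j+1}-t)(\kappa*f)(t)\,dt,\qquad
\varepsilon_k=\sup_{\|f\|_\infty\le N}|\langle\Psi f,\psi_k\rangle| .
\]
If $\kappa\in C^1[0,b]$, the functions $\kappa*f$ are bounded in $W^{1,\infty}$. Integration by parts then shows that the vectors $\Psi f$ are bounded in $D(A)$. Since $\langle\Psi f,\psi_k\rangle=\langle(\alpha-A)\Psi f,G^*\psi_k\rangle$, we get $\varepsilon_k\to0$. Approximation in $L^1$ gives $\varepsilon_k\to0$ for every integrable kernel.

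Fix all targets other than $\zeta_j$, so that $x(\lambda_j)$ is fixed. Total controllability shows that every vector of $\X$ has the form $\Phi_\ell u+\Psi f$ with $\|f\|_\infty\le N$. Hence the unbounded sequence $\psi_k/(\|\Phi_\ell^*\psi_k\|+\varepsilon_k+1/k)$ is weakly bounded, which is impossible.

\textbf{Step 2:} \emph{An invertible Gramian with memory.} Assume (C1), (C2) and (C4). Choose $c>0$ with $\Gamma_\ell+GG^*\ge2c^2$. Then choose $h>0$ with $2h\le\min\{\beta,\ell\}$ and $\|\Gamma_{2h}\|\le c^2$. We have
\begin{equation}\label{coer}
c\|\psi\|\le\langle(\Gamma_\ell-\Gamma_{2h})\psi,\psi\rangle^{1/2}+\|G^*\psi\| .
\end{equation}
Let $S(t)=\int_0^t\kappa(t-s)T(s)\,ds$ and $\kappa_1(t)=\int_0^t\kappa(s)\,ds$. Integration by parts gives
\[
G^*S(t)^*\psi=\kappa_1(t)G^*\psi+\int_0^t\kappa_1(t-s)T(s)^*(AG)^*\psi\,ds .
\]
By (A1), $k_\varepsilon:=\int_0^\varepsilon|\kappa_1|>0$ for all $\varepsilon>0$. Taking norms and integrating over $(0,\varepsilon)$, we obtain
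\[
\|G^*\psi\|\le\frac{\|G\|}{k_\varepsilon}\int_0^\varepsilon\|S(t)^*\psi\|\,dt+\varepsilon K\|AG\|\,\|\psi\| .
\]
Insert this in \eqref{coer}, with $\varepsilon\le h/2$ so small that $\varepsilon K\|AG\|\le c/2$. It follows that
\[
Z=\Gamma_\ell-\Gamma_{2h}+\int_0^h(h-t)S(t)S(t)^*\,dt
\]
is invertible. Put
\[
W(t)=(t-\ell+h)S(\ell-t)^*Z^{-1},\qquad
\Pi=\int_{\ell-h}^\ell S(\ell-t)W(t)\,dt,\qquad
Hz=\mathbf 1_{[0,\ell-2h]}\Phi_\ell^*Z^{-1}z .
\]
Then $\Phi_\ell H+\Pi=1$.

\textbf{Step 3:} \emph{Sufficiency.} Take the reading pair of Lemma \ref{read} on $[\ell-2h,\ell-h]$, and take $L$ as in Lemma \ref{steer}. Note that $\Lambda y^{Hz}=0$ for all $z$. For $t\in[\ell-h,\ell]$, define $q(t_j+t,\varphi)$ by the right side of \eqref{eta}, with the present $W$. Let $q=0$ at all other times. Then (A2) holds, and $\sup\|q\|$ is proportional to $\delta$.

On the $j$th working interval, the memory of the earlier intervals is a fixed forcing term. We apply controls as in Step 3 of Theorem \ref{T1}. By Fubini's theorem,
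\[
x(\theta_{j+1})=\xi_0+\Phi_\ell u+L\Pi\sigma_\delta(m_0+\Lambda y^u),
\]
where $\xi_0$ and $m_0$ do not depend on $u$. Lemma \ref{steer} provides $v$ with $\Phi_\ell v+Lz=\zeta_j-\xi_0$, where $z=\sigma_\delta(m_0+\Lambda y^v)$. For $u=v+LHz$ we get
\[
x(\theta_{j+1})=\xi_0+\Phi_\ell v+L(\Phi_\ell H+\Pi)z=\zeta_j. \qedhere
\]
\end{proof}

If $A$ is bounded, (C4) is automatic. For instance, Theorem \ref{T3} applies when $A=0$ and $B$ is multiplication by the variable on $L^2(0,1)$, although no Gramian is invertible. The situation is different when the resolvent is compact.

\begin{cor}\label{cor}
Assume {\rm(A1)}, {\rm(A2)} and {\rm(H2)}. If $A$ has compact resolvent and \eqref{ide} is totally controllable, then all the Gramians $\Gamma_{\ell_j}$ are invertible.
\end{cor}

\begin{proof}
By (C4), $\Gamma_\ell$ is a compact perturbation of an invertible operator. It is injective by (C1), and hence invertible.
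\end{proof}

\section{Application}\label{app}

\begin{Ex}\label{ex1}
In \cite[Section 5]{KSAD} one has $\X=\U=L^2(0,\pi)$ and $B=1$. The semigroup is $(T(t)v)(r)=v(r+t)$, with $v$ extended by zero. Then $\Gamma_t$ is multiplication by $\min\{t,\pi-r\}$. It is injective and noncompact, but it is not invertible. Condition (C3) fails, because $T(t)v$ vanishes near $r=\pi$. By Remark \ref{any}, neither \eqref{sys} nor \eqref{ide} is totally controllable with this linear part, whatever the other data are. The example in \cite{KSAD} therefore needs a correction. With periodic boundary conditions, for instance, one has $\Gamma_t=t\cdot1$.
\end{Ex}

\begin{Ex}
The second case of Theorem \ref{T2} occurs. Let $\U$ be separable and infinite-dimensional, let $\X=\U\times L^2(0,1;\U)$, and let all $\ell_j=1$. Consider
\[
a'(t)=u(t),\qquad \partial_tv+\partial_rv=0,\qquad v(t,0)=v(t,1)+a(t).
\]
For $t\le1$ we have $T(t)(a,v)=\big(a,\ v((\cdot-t)\bmod1)+a\mathbf 1_{(0,t)}\big)$, which is an invertible operator. Starting from zero,
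\[
y^u(t)=\big(a(t),\ a(t-\cdot)\mathbf 1_{(0,t)}\big),\qquad a(t)=\int_0^tu(s)\,ds .
\]
So $\Phi_1$ has dense range and is not onto. It is not compact, since its first component maps onto $\U$. Moreover, $\int_0^1\|y^u\|\le2\|a\|_{L^2}\le2\|\Phi_1u\|$, so $\rho(1)\le2$. Delay terms of arbitrarily small supremum norm make this system totally controllable. For $\nu=0$, each of them must satisfy $2KK_1e^{KK_1}>1$.
\end{Ex}

\begin{Ex}
Let $\M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$. Let $\omega\subset\M$ be open and nonempty. On the working intervals, consider the real Klein--Gordon equation
\begin{equation}\label{kg}
\partial_t^2z-\Delta z+z=\mathbf 1_\omega u+F(x_t).
\end{equation}
Put $P=(1-\Delta)^{1/2}$. The state $x=\partial_tz+\ii Pz$ identifies the energy space with $\X=L^2(\M;\mathbb C)$, regarded as a real Hilbert space. Then \eqref{kg} has the form \eqref{sys}, with $T(t)=e^{\ii tP}$, $\U=L^2(\M;\mathbb R)$ and $B=\mathbf 1_\omega$.
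\end{Ex}

Let $\ell_\omega=2\max_{\M}\operatorname{dist}(\cdot,\omega)$. By Tataru's unique continuation theorem, $\Ran\Phi_t$ is dense for $t>\ell_\omega$ \cite{Ta,LL}. On the other hand, if a complete geodesic avoids $\overline\omega$, then no $\Gamma_t$ is invertible \cite{Ra,BLR}. This happens for a small cap on a sphere. In that case, by Corollary \ref{cor}, no memory term of the form \eqref{ide} gives total controllability. A delay term does, and for this equation it can be chosen independent of time.

\begin{theorem}\label{T4}
Let $\ell_*>\ell_\omega$, $\beta>0$ and $\varepsilon>0$. There is a map $F:D\to L^2(\M;\mathbb R)$ with
\[
F(0)=0,\qquad\|F(\varphi)\|\le\varepsilon,\qquad\|F(\varphi)-F(\tilde\varphi)\|\le\varepsilon\|\varphi-\tilde\varphi\|_D,
\]
such that \eqref{kg} is totally controllable for every partition with $\ell\ge\ell_*$, all data in {\rm(H2)} and every nodal $\nu$.
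\end{theorem}

\begin{proof}
Fix a nonzero $c\in C_c^\infty(\omega)$ with $0\le c\le1$. Since $P$ is a pseudodifferential operator of order one, the commutators $[P,c]$ and $[P,c^2]$ are bounded. For an operator $V$ we write $V(t)=T(-t)VT(t)$. In particular, $\|c(t)-c\|=O(|t|)$.

\textbf{Step 1:} We construct bounded complex-linear operators $V_1,\dots,V_r$ such that $\|V_i(t)-V_i\|=O(|t|)$ and
\begin{equation}\label{onto}
(\xi_1,\dots,\xi_r)\longmapsto\sum_iV_i\,c\,\xi_i\quad\text{maps $\X^r$ onto $\X$.}
\end{equation}
Let $(e_m)$ be an orthonormal basis with $Pe_m=\mu_me_m$. H\"ormander's local Weyl law \cite{Ho} states that
\[
\sum_{\mu_m<\mu}|e_m|^2=C_d\,\mu^d+O\big((1+\mu)^{d-1}\big)\quad\text{uniformly on }\M,
\]
with $C_d>0$. For $k\ge0$, let $E_k$ be spanned by the $e_m$ with $kw\le\mu_m<(k+1)w$, and let $\pi_k$ be the orthogonal projection onto $E_k$. We fix the width $w$ so large that, for every $k$, the function $\sum_{e_m\in E_k}|e_m|^2$ lies between one half of and twice $C_dw^d((k+1)^d-k^d)$. Then there is $\gamma>0$ with
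\[
\operatorname{tr}(\pi_kc^2\pi_k)\ge2\gamma\dim E_k\qquad\text{for all }k .
\]
Let $G_k\subset E_k$ be the spectral subspace of $\pi_kc^2\pi_k$ for the eigenvalues in $[\gamma,1]$. Then $\dim G_k\ge\gamma\dim E_k$. So with $r_1=\lceil1/\gamma\rceil$ there are partial isometries $U_{k,l}:E_k\to G_k$, $1\le l\le r_1$, such that $\sum_l\|U_{k,l}\psi\|^2=\|\psi\|^2$ on $E_k$.

The operator $P_0=\sum_kkw\,\pi_k$ satisfies $\|e^{\ii tP}-e^{\ii tP_0}\|\le w|t|$. Hence the periodic function $t\mapsto e^{-\ii tP_0}c^2e^{\ii tP_0}$ is norm continuous. By Fej\'er's theorem, there is an integer $r_2$ with
\[
\Big\|c^2-\sum_{|k-k'|<r_2}\Big(1-\frac{|k-k'|}{r_2}\Big)\pi_kc^2\pi_{k'}\Big\|\le\frac\gamma2 .
\]
Consequently $\|c\psi\|^2\ge\frac\gamma2\|\psi\|^2$ whenever $\psi\in\bigoplus_{k\equiv k_0}G_k$, where the congruence is modulo $r_2$. Let the $V_i^*$ be the $r=r_1r_2$ operators $\sum_{k\equiv k_0}U_{k,l}\pi_k$. Then $\sum_i\|cV_i^*\psi\|^2\ge\frac\gamma2\|\psi\|^2$ for all $\psi\in\X$, which proves \eqref{onto}. The $V_i$ commute with $e^{\ii tP_0}$, so $\|V_i(t)-V_i\|=O(|t|)$.

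\textbf{Step 2:} We construct a linear delay term which reaches all but finitely many directions. As in Coron's return method \cite{Co}, we use trajectories which start and end at zero.

Let $g_1,\dots,g_r\in C_c^\infty(-1,0)$ be real and orthonormal in $L^2$. For $0<h\le\beta/2$ put $a_i(t)=g_i(t/h)$ and
\[
\mathcal L\varphi=2\operatorname{Re}\sum_iV_i\int_{-h}^0a_i'(s)T(-s)\varphi(s)\,ds .
\]
Call a function \emph{free} on an interval if it has the form $T(\cdot)v$ there. Then $\mathcal L\varphi=0$ whenever $\varphi$ is free on $[-h,0]$.

For $\xi\in\X^r$, the functions $z_j(t)=P^{-1}\operatorname{Im}(T(t)\xi_j)$ solve the homogeneous Klein--Gordon equation. Therefore $z=\sum_ja_j\,c\,z_j$ solves \eqref{kg} with $F=0$ and the control
\[
u^\xi=\sum_j\big(a_j''\,c\,z_j+2a_j'\,c\,\partial_tz_j-a_j[\Delta,c]z_j\big).
\]
This control is supported in $(-h,0)\times\omega$, and $\xi\mapsto u^\xi$ is bounded into $L^2(-h,0;\U)$. The corresponding state vanishes outside a compact subset of $(-h,0)$, and it equals
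\begin{equation}\label{loop}
Y^\xi(t)=\sum_ja_j(t)\,c\,T(t)\xi_j+\sum_j\big(a_j'(t)c+\ii a_j(t)[P,c]\big)P^{-1}\operatorname{Im}(T(t)\xi_j).
\end{equation}

Consider $\mathcal E\xi=\int_{-h}^0T(-t)\mathcal L(Y^\xi_t)\,dt$. We have $\mathcal L(Y_t^\xi)=2\operatorname{Re}(T(t)Q(t)\xi)$, where
\[
Q(t)\xi=\sum_iV_i(t)\int_{-h}^ta_i'(s-t)T(-s)Y^\xi(s)\,ds .
\]
Since $\overline{T(t)v}=T(-t)\bar v$, it follows that
\[
\mathcal E\xi=\int_{-h}^0Q(t)\xi\,dt+\int_{-h}^0T(-2t)\,\overline{Q(t)\xi}\,dt .
\]
The last term is a compact operator. Indeed, $Q$ is norm continuous, so it is a uniform limit of step functions, and the integral of $T(-2t)$ over any bounded interval is compact. The second sum in \eqref{loop} is compact in $\xi$ for each $t$. By dominated convergence along weakly null sequences, its contribution to $\mathcal E$ is compact too. Thus, up to a compact operator, $\mathcal E\xi$ equals
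\[
\sum_{i,j}\int_{-h}^0\int_{-h}^ta_i'(s-t)a_j(s)\,V_i(t)c(s)\xi_j\,ds\,dt .
\]
Replacing $V_i(t)c(s)$ by $V_ic$ changes this operator by $O(h^2)$. Also $\int_s^0a_i'(s-t)\,dt=-a_i(s)$, and $\int a_ia_j$ equals $h$ for $i=j$ and $0$ otherwise. Hence
\[
\mathcal E\xi=-h\sum_iV_i\,c\,\xi_i+O(h^2)\xi+\text{(compact)}\,\xi .
\]
By \eqref{onto}, for small $h$ the operator $\mathcal E$ is a surjection plus a compact operator. So its range is closed and has finite codimension. We fix such an $h$ with $5h<\ell_*-\ell_\omega$.

For $\delta>0$, let $v^\xi$ be the mild solution of
\[
v'=Av+Bu^\xi+\delta\mathcal Lv_t\quad\text{on }[-h,0],\qquad v=0\text{ for }t\le-h .
\]
Gronwall's inequality gives $\sup\|v^\xi-Y^\xi\|=O(\delta)\|\xi\|$. Since $Y^\xi(0)=0$,
\[
\mathcal E_\delta\xi:=v^\xi(0)=\delta\big(\mathcal E+O(\delta)\big)\xi .
\]
Operators with closed range of finite codimension form an open set. So $\mathcal E_\delta$ is one of them for all small $\delta$.

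\textbf{Step 3:} We define $F$. The seminorm
\[
|\varphi|_*=\inf_{v\in\X}\int_{-2h}^0\|\varphi(s)-T(s)v\|\,ds
\]
satisfies $|\varphi|_*\le\beta\|\varphi\|_D$ and $\|\mathcal L\varphi\|\le C_h|\varphi|_*$. Put
\[
F(\varphi)=\delta\,\chi(|\varphi|_*)\,\mathcal L\varphi .
\]
This map is bounded by $\delta C_h$, and its Lipschitz constant is at most $3\delta C_h\beta$. We fix $\delta$ so small that both numbers are at most $\varepsilon$ and Step 2 applies.

\textbf{Step 4:} We steer the system. By Remark \ref{nodal}, it suffices to reach a given $\zeta$ on an interval $[0,\tau]$ with $\tau\ge\ell_*$, after an arbitrary past. Let $p$ be the largest integer with $(p+3)h\le\tau$. Then $(p-1)h>\ell_\omega$.

Call the cell $[(k-1)h,kh]$ \emph{marked} for a function $x$ if the $L^1$ distance on this cell from $x$ to the free functions is at least $2$. In that case $F(x_t)=0$ for all $t\in[kh,(k+1)h]$. Fix one nonzero trajectory of the form \eqref{loop}, and call its translates to the cells \emph{pulses}. The free functions form a closed subspace of $L^1$, and each has constant norm. So a pulse lies at positive distance from them.

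On the first cell we apply a large multiple of the control of a pulse. Since $F$ is bounded, this marks the cell. From the resulting state $x(h)$ we continue with the \emph{linear} equation and a control supported in $[h,ph]$. Denote the whole trajectory by $x^0$. Since $(p-1)h>\ell_\omega$ and $T$ is unitary, the possible values of $\zeta-x^0(\tau)$ form a dense affine subspace of $\X$. Such a subspace meets any closed subspace of finite codimension in a dense subset of the latter. By the open mapping theorem, we can therefore choose the control so that
\[
\zeta-x^0(\tau)=\mathcal E_\delta\xi,
\]
with $\xi$ so small that $|v^\xi_t|_*\le1$ for $-h\le t\le0$.

Next we add large multiples of pulses to $x^0$, so that the cells $2,\dots,p$ are also marked. This does not change $x^0$ on $[ph,\tau]$, where it is free. Now $F(x^0_t)=0$ on $[h,(p+1)h]$ because of the marks. It also vanishes on $[(p+1)h,\tau]$, because $\mathcal Lx^0_t=0$ there. So $x^0$ solves the nonlinear equation.

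Finally we add the control $u^\xi(\cdot-\tau)$ and put $x=x^0+v^\xi(\cdot-\tau)$. For $t\in[\tau-h,\tau]$, the function $x^0$ is free on $[t-2h,t]$. Hence $|x_t|_*=|v^\xi_{t-\tau}|_*\le1$ and $F(x_t)=\delta\mathcal Lv^\xi_{t-\tau}$. Thus $x$ solves \eqref{kg}, and
\[
x(\tau)=x^0(\tau)+\mathcal E_\delta\xi=\zeta . \qedhere
\]
\end{proof}

\begin{rem}
The time $\ell_\omega$ cannot be lowered. For $\ell<\ell_\omega$, finite speed of propagation shows that (C1) fails, and Theorem \ref{T1} excludes every term satisfying (H1) when $\nu=0$. The map $F$ is nonlocal in space, and we make no corresponding claim for pointwise nonlinearities.
\end{rem}

\end{document}
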